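\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\CHD}{\mathsf{C}^{\rm HD}}
\newcommand{\Cbar}{\bar{\mathsf{C}}^{\rm HD}}
\newcommand{\Rl}{\mathsf{R}^{\lambda}}
\newcommand{\Rloc}{\mathsf{R}^{\rm loc}}
\newcommand{\NF}{\mathcal{N}_{\rm F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On Local Scheduling for Gaussian Half-Duplex Diamond Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies Gaussian Half-Duplex (HD) diamond networks with static channels in which every relay decides by itself when to listen and when to transmit. What fraction of the capacity survives if a relay knows only the capacities $\ell$ and $r$ of its incoming and outgoing links? For single-antenna nodes the answer is $\frac34$. We show that if the relays listen independently, each with probability $\frac{\ell+3r}{4(\ell+r)}$, then a network with any number $N$ of relays achieves at least $\frac34$ of its approximate (i.e., up to a constant gap) HD capacity. This fraction was known for $N=2$ under a different rule, which we show falls short for $N=3$. Our schedule gives every subnetwork $\frac34$ of its own approximate capacity, so relays can be removed or added without rescheduling. No larger fraction independent of $N$ can be guaranteed to all subnetworks, even by a schedule designed with full channel knowledge. We also show that, under our schedule, a bounded (though large) number of relays already achieves $\frac34$ of the approximate capacity of the whole network. Finally, when the source and the destination have $M$ antennas each and the relays have one, we prove that the best fraction is $\frac12+\Theta(1/\sqrt{M})$.
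\end{abstract}

\section{Introduction}
A Half-Duplex (HD) relay network needs a schedule, which specifies how often each combination of listening and transmitting relays is used. In a Gaussian diamond network\footnote{In a diamond network the source reaches the destination through one layer of $N$ relays. There is no direct link, and the relays do not hear each other.} the best schedule solves a linear program over $2^N$ states that involves every link. Cardone, Fragouli and Tuninetti~\cite{CFT} proposed to reduce this burden through network simplification, i.e., by operating only a few of the relays. They also pointed to an obstacle that has no Full-Duplex (FD) counterpart: once relays are removed, the remaining ones may need a different schedule. This leads to the question that we address here: is there one schedule that is good for all the subnetworks, and can each relay find its part of it alone?

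Such a schedule would be useful in three ways. It would need no {\it exchange of channel knowledge} among the relays. It would need no {\it optimization}, however large the network. It would also be {\it robust}, since a relay could fail, sleep or join without any change in the way the others switch.

We show that, for single-antenna nodes, such a schedule exists and loses at most one quarter of the approximate capacity. A relay with link capacities $(\ell,r)$, if it were alone, would listen for a fraction $\frac{r}{\ell+r}$ of the time. We let it average this number with $\frac12$ and toss a coin with the resulting bias in every channel use. Every subnetwork then achieves at least $\frac34$ of its approximate HD capacity, for all $N$ and all channel gains. We give examples showing that $\frac34$ is the largest constant with this property, even if the relays share randomness and know the whole network.

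We complement this result in three directions: (i) the fraction $\frac34$ also holds with respect to the Shannon capacity, up to $O(\log N)$ bits; (ii) a number of relays that does not depend on $N$ suffices to achieve $\frac34$ of the approximate capacity of the whole network with the same coins; and (iii) with $M$ antennas at the source and at the destination, the best fraction is $\frac12+\Theta(1/\sqrt M)$.

\smallskip
\noindent{\bf Related Work.}
The capacity of Gaussian HD relay networks is known to within a gap that does not depend on the channel gains~\cite{ADT,NNC,CTKS}. The resulting approximation can be attained with at most $N+1$ states~\cite{CTK}, but these states and their durations depend on the entire network.

Network simplification originates in~\cite{NOF}, where the best $k$ relays of an FD diamond network were shown to retain $\frac{k}{k+1}$ of its approximate capacity. In HD, the best two relays retain $\frac12$~\cite{BFO} and the best relay retains $\frac14$, and both fractions are tight for large $N$~\cite{CFT}. The exact fraction for one relay and every $N$ was found in~\cite{JMC}. In~\cite{CFT,CEFT} subnetworks are also operated with the schedule that they inherit from an optimal schedule of the whole network; the best $k$ relays then retain at least $\frac kN$ of the total~\cite{CEFT}. These results concern a suitably selected subnetwork, while our main result covers all of them at once. The partition lemma of~\cite{CFT,CEFT} is an essential tool in our proofs.

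The work closest to ours is by Brahma, Sengupta and Fragouli~\cite{BSF}, who introduced independent random switching based on local channel knowledge. Each relay keeps the listening fraction that is optimal for it in isolation. They proved that this achieves $\frac34$ of the approximate capacity for $N=2$, and their simulations suggested the same for larger $N$. We show that their rule can fall below $\frac34$ for $N=3$, whereas the rule above achieves $\frac34$ for every $N$.

We also use ideas from outside this line of work. The map $x\mapsto\frac14+\frac x2$ is one of the rounding functions of Goemans and Williamson for MAX SAT~\cite{GW} (see Remark~\ref{rem:GW}). The multi-antenna proof uses a sampling inequality for submodular functions in the style of~\cite{FMV}. The logarithmic gap uses the coarse quantization of~\cite{CO,SWF}.

\smallskip
\noindent{\bf Paper Organization.}
Section~\ref{sec:model} sets up the model and recalls the partition lemma. Section~\ref{sec:main} states and proves the main result, applies it to relay selection, and compares local with global scheduling, including the multi-antenna case. Section~\ref{sec:concl} lists open questions. The longer proofs are in the Appendix.

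\section{System Model and Known Results}
\label{sec:model}
We write $[n_1:n_2]=\{n_1,\ldots,n_2\}$ and $\NF=[1:N]$. Logarithms are in base $2$, and a maximum over the empty set equals zero.

We adopt the model of~\cite{CFT}, namely
\begin{subequations}
\label{eq:model}
\begin{align}
Y_i&=(1-S_i)h_iX_0+Z_i,\quad i\in\NF,\\
Y_{N+1}&=\sum_{i=1}^N S_ig_iX_i+Z_{N+1}.
\end{align}
\end{subequations}
Node $0$ is the source and node $N+1$ is the destination. The inputs have average power at most one, the noises are independent $\mathcal{CN}(0,1)$, and the complex gains $h_i,g_i$ do not vary in time. Relay $i$ listens when $S_i=0$ and transmits when $S_i=1$~\cite{Kramer}. Its link capacities are
\begin{align*}
\ell_i:=\log(1+|h_i|^2),\qquad r_i:=\log(1+|g_i|^2).
\end{align*}

A {\it schedule} $\lambda$ is a distribution of $(S_1,\ldots,S_N)$. It defines the random set $\cR$ of listening relays and the random set $\cT=\NF\backslash\cR$ of transmitting relays. Let
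\begin{align}
\label{eq:PhiPsi}
\Phi(\cA):=\max_{i\in\cA}\ell_i,\qquad \Psi(\cA):=\max_{i\in\cA}r_i.
\end{align}
For a subnetwork $\cK\subseteq\NF$ we define
\begin{subequations}
\label{eq:rate}
\begin{align}
\Rl_{\cK}&:=\min_{\cA\subseteq\cK}\E_\lambda\big[\Phi(\cA\cap\cR)+\Psi((\cK\backslash\cA)\cap\cT)\big],\label{eq:ratea}\\
\CHD_{\cK}&:=\max_\lambda \Rl_{\cK}.
\end{align}
\end{subequations}
The expectation in~\eqref{eq:ratea} is the value of the {\it cut} $\cA$. Thus $\Rl_\cK$ is the approximate rate of $\cK$ when it inherits the schedule $\lambda$ and the other relays are silent. The {\it approximate capacity} $\CHD_\cK$ is within $O(|\cK|)$ bits of the Shannon capacity $\Cbar_\cK$ of the subnetwork~\cite{CTKS,CFT}. A single relay has $\CHD_{\{i\}}=a_i\ell_i$, which it attains by listening with probability
\begin{align}
\label{eq:ai}
a_i:=\frac{r_i}{\ell_i+r_i}.
\end{align}
We set $a_i:=\frac12$ if $\ell_i=r_i=0$.

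\begin{lem}[Partition lemma~\cite{CFT,CEFT}]
\label{lem:part}
If $\cK$ is the disjoint union of $\cK_1$ and $\cK_2$, then $\Rl_\cK\le\Rl_{\cK_1}+\Rl_{\cK_2}$ for every $\lambda$. In particular, $\CHD_\cK\le\CHD_{\cK_1}+\CHD_{\cK_2}$.
\end{lem}
The lemma follows by taking the union of the two minimum cuts, and only uses the subadditivity of $\Phi$ and $\Psi$.

A {\it local rule} for $N$ relays consists of a random variable $\Omega$ and of maps $\varphi_1,\ldots,\varphi_N$, all fixed before the gains are revealed. Its schedule is the distribution of the states $S_i=\varphi_i(h_i,g_i,\Omega)$. The relays may therefore have labels, a common clock and shared randomness, but each one sees only its own gains.

\section{Achieving a fraction of the HD capacity with a local schedule}
\label{sec:main}
We call {\it the local schedule} the one in which the states are independent and relay $i$ listens with probability
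\begin{align}
\label{eq:rule}
\alpha_i:=\frac14+\frac{a_i}{2}=\frac{\ell_i+3r_i}{4(\ell_i+r_i)}.
\end{align}
We denote its rate in~\eqref{eq:ratea} by $\Rloc_\cK$. The next theorem is the main result of the paper.

\begin{thm}
\label{thm:main}
In every single-antenna Gaussian HD diamond network~\eqref{eq:model}, with any number $N$ of relays, the local schedule satisfies
\begin{align}
\label{eq:main}
\Rloc_\cK\ \ge\ \frac34\,\CHD_\cK\qquad\text{for all }\cK\subseteq\NF.
\end{align}
Moreover, $\frac34$ is the best fraction that does not depend on $N$. Precisely, let $N\ge2$ and $\rho_N:=\frac34+\frac{1}{4(N-1)}$. Then:

(i) there is an $N$-relay network in which every schedule $\lambda$ has a subnetwork $\cK$ with $\Rl_\cK\le\rho_N\CHD_\cK$;

(ii) for every local rule there is an $N$-relay network in which its rate is at most $\rho_N\CHD_{\NF}$.

\noindent The capacities in (i) and (ii) can be taken arbitrarily large.
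\end{thm}

The guarantee carries over to the Shannon capacity with a gap that is logarithmic in the number of relays. This is proved in Appendix~\ref{app:shannon}.

\begin{cor}
\label{cor:shannon}
In the network~\eqref{eq:model}, noisy network coding with the local schedule lets every subnetwork $\cK$ achieve all the rates below
\begin{align*}
\frac34\,\Cbar_\cK-4\log(|\cK|+1)-\log e.
\end{align*}
\end{cor}

Two comments help to place these statements.

\begin{rem}
Locality refers to the way the schedule is chosen. As with any time-sharing sequence, the states are drawn in advance and are known to the decoder. The destination still needs the channel gains, and the source needs to know at which rate to send.
\end{rem}

\begin{rem}
\label{rem:GW}
Suppose that relay $i$ knew its listening probability $\pi_i$ in an optimal schedule. The rounding argument of~\cite{GW} would then show that listening independently with probability $\frac14+\frac{\pi_i}{2}$ preserves $\frac34$ of the value of every cut. That argument does not apply to~\eqref{eq:rule}, because $\pi_i$ depends on the subnetwork and can be close to $1$ when $a_i$ is close to $0$ (see Section~\ref{sec:versus}).
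\end{rem}

Under the local schedule, let
\begin{align*}
\mathsf U_\cA:=\E[\Phi(\cA\cap\cR)],\qquad \mathsf V_\cA:=\E[\Psi(\cA\cap\cT)].
\end{align*}
The core of the paper is the following lemma, proved in Appendix~\ref{app:key}. It compares each side of a cut with the capacity of the relays on that side.

\begin{lem}
\label{lem:key}
Let $\cA\subseteq\NF$. Let $\ell^{(3)}_\cA$ and $r^{(3)}_\cA$ be the third largest among the $\ell_i$ and among the $r_i$, $i\in\cA$, counted with multiplicity (both are zero if $|\cA|<3$). Then
\begin{align*}
\mathsf U_\cA\ge\frac34\,\CHD_\cA+\frac{\ell^{(3)}_\cA}{512},\qquad
\mathsf V_\cA\ge\frac34\,\CHD_\cA+\frac{r^{(3)}_\cA}{512}.
\end{align*}
\end{lem}

\subsection{The case of an arbitrary subnetwork}
We now prove Theorem~\ref{thm:main}. For any cut $\cA\subseteq\cK$, Lemma~\ref{lem:key} and Lemma~\ref{lem:part} give
\begin{align*}
\mathsf U_\cA+\mathsf V_{\cK\backslash\cA}\ge\frac34\left(\CHD_\cA+\CHD_{\cK\backslash\cA}\right)\ge\frac34\,\CHD_\cK.
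\end{align*}
Minimizing over $\cA$ proves~\eqref{eq:main}. Claims (i) and (ii) follow from one example.

\noindent{\bf Example.}
Let $\ell_i=r_i=L>0$ for all $i\in\NF$. Every pair of relays has $\CHD_{\{i,j\}}=L$: the empty cut is at most $L$, and all four cuts equal $L$ if the two relays are always in opposite states and each listens half of the time.

Now fix any schedule $\lambda$. By averaging the cuts $\emptyset$ and $\{i,j\}$ we get
\begin{align*}
\Rl_{\{i,j\}}\le\frac L2\big(1+\mathbb P[S_i\ne S_j]\big).
\end{align*}
In each state, at most $N^2/4$ of the $\binom N2$ pairs have $S_i\neq S_j$. Hence some pair has $\mathbb P[S_i\ne S_j]\le\frac{N}{2(N-1)}$, and so $\Rl_{\{i,j\}}\le\rho_NL$. This proves (i).

If $\lambda$ is generated by a local rule, set to zero the gains of all the relays outside this pair. The joint distribution of $(S_i,S_j)$ does not change. The new network has approximate capacity $L$, and the rule achieves at most $\rho_NL$ in it. This proves (ii).

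\subsection{The case of a bounded number of selected relays}
By Theorem~\ref{thm:main}, every guarantee for relay selection in HD remains valid without any schedule optimization, at the price of a factor $\frac34$. One might expect the two losses, from selection and from locality, to multiply. In the worst case, however, the loss from selection disappears after finitely many relays.

\begin{thm}
\label{thm:select}
There is an absolute constant $k_0$ such that every single-antenna network~\eqref{eq:model} contains a subnetwork $\cK$ with
\begin{align*}
|\cK|\le k_0\qquad\text{and}\qquad\Rloc_\cK\ge\frac34\,\CHD_{\NF}.
\end{align*}
The set $\cK$ can be found with $O(N)$ operations.
\end{thm}

The result is qualitative: the proof gives $k_0\approx10^5$, a value that we have not tried to optimize. The fraction is tight for the local schedule, as two relays with four equal links show.

\begin{IEEEproof}
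Let $d=25$ and $m=1024$, so that $(3/4)^d\le1/m$. If $N<2d$, take $\cK=\NF$. Otherwise, let $\cK_0$ consist of $2d-1$ relays with the largest values of $\min\{\ell_i,r_i\}$, and let $W$ be the smallest of these values. We form $\cK$ by adding to $\cK_0$ two lists for each $j\in[0:m]$:

\noindent$\bullet$ among the relays with $r_i\ge jW/m$, the $2d-1$ with the largest $\ell_i$;

\noindent$\bullet$ among the relays with $\ell_i\ge jW/m$, the $2d-1$ with the largest $r_i$.

\noindent Ties are broken arbitrarily. All the lists are full, since the relays in $\cK_0$ are candidates for each of them. We have $|\cK|\le k_0:=(2d-1)(2m+3)$, and each list is found in linear time.

Fix a cut $\cA\subseteq\cK$ and let $\cB=\cK\backslash\cA$. One of these two sets contains $d$ relays of $\cK_0$. By the symmetry between the two hops, we may assume that it is $\cA$. Let $s$ be the $d$-th largest $\ell_i$ in $\cA$, so that $s\ge W$. Let $t$ be the $d$-th largest $r_i$ in $\cB$, with $t=0$ if $|\cB|<d$. We claim that
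\begin{align}
\label{eq:cover}
i\notin\cK\ \text{ and }\ \ell_i>s\quad\Longrightarrow\quad r_i\le t+W/m.
\end{align}
Indeed, such a relay has $\min\{\ell_i,r_i\}\le W<\ell_i$. Hence $jW/m\le r_i\le(j+1)W/m$ for some $j\in[0:m]$. Relay $i$ was a candidate for the first list of index $j$, so all the $2d-1$ relays on that list have incoming capacity at least $\ell_i>s$. At most $d-1$ of them are in $\cA$. Therefore at least $d$ are in $\cB$, which gives $t\ge jW/m$ and proves~\eqref{eq:cover}.

Let $\cA^+=\cA\cup\{i\notin\cK:\ell_i\le s\}$ and $\cB^+=\NF\backslash\cA^+$. Since $\frac14\le\alpha_i\le\frac34$, the probability that none of the $d$ relays of $\cA$ with the largest $\ell_i$ listens is at most $1/m$. The analogous bound holds for $\cB$ when $|\cB|\ge d$. With~\eqref{eq:cover} we obtain
\begin{align*}
\mathsf U_{\cA^+}\le\mathsf U_\cA+\frac sm,\qquad
\mathsf V_{\cB^+}\le\mathsf V_\cB+\frac tm+\frac Wm.
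\end{align*}
Moreover, $\ell^{(3)}_{\cA^+}\ge s$ and $r^{(3)}_{\cB^+}\ge t$. Lemma~\ref{lem:key} then gives
\begin{align*}
\mathsf U_\cA+\mathsf V_\cB\ge\frac34\left(\CHD_{\cA^+}+\CHD_{\cB^+}\right)+\frac{s+t-W}{1024}.
\end{align*}
By Lemma~\ref{lem:part} and $s\ge W$, this is at least $\frac34\CHD_{\NF}$.
\end{IEEEproof}

\subsection{Local versus global scheduling}
\label{sec:versus}
We conclude this section with three observations on what a relay can and cannot infer from its own links.

\noindent$\bullet$ {\bf The optimal listening probability cannot be estimated locally.}
Let $x>0$, $0<y\le L$ and $c=\frac{xy}{x+y}$, and consider the network
\begin{align}
\label{eq:three}
\ell_1=\ell_2=L,\ \ r_1=r_2=L+c,\ \ \ell_3=L+x,\ \ r_3=y.
\end{align}
Keep relays $1$ and $2$ in opposite states, each listening half of the time, and let relay $3$ listen independently with probability $\frac{y}{x+y}$. The cuts $\emptyset$, $\{1\}$, $\{2\}$, $\{1,2\}$ and $\{1,2,3\}$ equal $L+c$, and the other three are larger. Since the empty cut never exceeds $L+c$, we have $\CHD_{\NF}=L+c$.

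If relay $3$ listens with probability $\pi_3$, the cuts $\{1,2,3\}$ and $\{1,2\}$ are at most $L+\pi_3x$ and $L+(1-\pi_3)y$. Thus every optimal schedule has $\pi_3=\frac y{x+y}$. For $x\ll y\ll L$ this is close to $1$, while $a_3$ is close to $0$.

\noindent$\bullet$ {\bf The single-relay optimum does not guarantee $\frac34$.}
Take $(L,x,y)=(97,12,4)$ in~\eqref{eq:three}, so that $\CHD_{\NF}=100$. If the relays listen independently with probabilities $a_i$, as in~\cite{BSF}, then the cut $\{1,2,3\}$ equals
\begin{align*}
\frac{4}{113}\cdot109+\frac{109}{113}\cdot97\left(1-\frac{97^2}{197^2}\right)<74.75.
\end{align*}
Hence the two-relay guarantee of~\cite{BSF} does not extend to $N=3$ unless the rule is changed.

\noindent$\bullet$ {\bf Local knowledge loses its value as the terminals gain antennas.}
Suppose that the source and the destination have $M$ antennas each, while the relays still have one. The gains become vectors $\mathbf h_i,\mathbf g_i\in\mathbb C^M$. The capacity is again approximated by~\eqref{eq:rate}, to within a gap that depends only on $N$ and $M$~\cite{ADT,CTK}, if we replace~\eqref{eq:PhiPsi} with
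\begin{subequations}
\label{eq:mimo}
\begin{align}
\Phi(\cA)&:=\log\det\Big(\mathbf I+\sum_{i\in\cA}\mathbf h_i\mathbf h_i^\dagger\Big),\\
\Psi(\cA)&:=\log\det\Big(\mathbf I+\sum_{i\in\cA}\mathbf g_i\mathbf g_i^\dagger\Big).
\end{align}
\end{subequations}
We set $\ell_i=\Phi(\{i\})$ and $r_i=\Psi(\{i\})$. Both functions are non-decreasing, submodular and zero on the empty set, so Lemma~\ref{lem:part} still holds.

Let $\gamma_M$ be the supremum of the numbers $\gamma$ with the following property: there is a gap $\mathsf G(N,M)$, independent of the gains, such that every $N$-relay network has a schedule $\lambda$ with
\begin{align*}
\Rl_\cK\ge\gamma\,\CHD_\cK-\mathsf G(N,M)\quad\text{for all }\cK\subseteq\NF.
\end{align*}
For $M=1$ the functions in~\eqref{eq:PhiPsi} and~\eqref{eq:mimo} differ by at most $\log N$, so Theorem~\ref{thm:main} gives $\gamma_1=\frac34$. The next theorem, proved in Appendix~\ref{app:mimo}, shows that $\gamma_M=\frac12+\Theta(1/\sqrt M)$.

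\begin{thm}
\label{thm:mimo}
With $M$ antennas at the source and at the destination, and single-antenna relays,
\begin{align}
\label{eq:gammaM}
\frac12+\frac1{24\sqrt M}\ \le\ \gamma_M\ \le\ \frac12\left(1+\sqrt{\frac2M}\right)^2.
\end{align}
The lower bound is achieved, with gap $M\log(N+1)$, by the local rule in which the relays listen independently with probabilities
\begin{align}
\label{eq:ruleM}
\alpha_i=\frac12+\frac{\operatorname{sgn}(r_i-\ell_i)}{24\sqrt M}.
\end{align}
\end{thm}

The upper bound also limits the fraction of $\CHD_{\NF}$ that any local rule can guarantee for all $N$. As in Theorem~\ref{thm:main}(ii), it suffices to set to zero the gains outside a bad subnetwork.

\section{Conclusions and Future Work}
\label{sec:concl}
We determined the worst-case price of local scheduling in single-antenna Gaussian HD diamond networks. One biased coin per relay achieves $\frac34$ of the approximate capacity of every subnetwork, and no larger constant is possible. With $M$ antennas at the terminals the best fraction approaches $\frac12$ as $1/\sqrt M$.

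We do not know the smallest $k_0$ in Theorem~\ref{thm:select}, nor the exact value of $\gamma_M$ for any $M\ge2$. Our results also leave open the case of fast fading, where a relay can store information across channel realizations.

\appendices

\section{Proof of Lemma~\ref{lem:key}}
\label{app:key}
Exchanging $\ell_i$ with $r_i$, and listening with transmitting, preserves both $\CHD_\cA$ and the rule~\eqref{eq:rule}. It is therefore enough to bound $\mathsf U_\cA$. We may assume that all the link capacities are positive. The general case follows by adding the same small number to each of them and letting it tend to zero.

Label the relays so that $\cA=[1:n]$ and $\ell_1\ge\ldots\ge\ell_n$, and in this proof set $\ell_j=0$ for $j>n$. The case $n=0$ is trivial. For $n=1$ we have $\mathsf U_\cA=\alpha_1\ell_1\ge\frac34a_1\ell_1$. Assume from now on that $n\ge2$. Let
\begin{align*}
b_j=1-a_j,\qquad\epsilon_j=\tfrac12-a_j,\qquad\beta_j=1-\alpha_j=\tfrac{1+\epsilon_j}{2}.
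\end{align*}
We will repeatedly use the identity $a_j\ell_j=b_jr_j$.

\subsection{Three constraints on an optimal schedule}
Let $\lambda$ be optimal for $\cA$, and let $\pi_j$ be the probability that relay $j$ listens under $\lambda$. Define
\begin{align*}
F_j=\Rl_{[j:n]},\qquad p_j=\max\{\pi_j,a_j\},\qquad q_j=1-p_j\le b_j,
\end{align*}
and $F_{n+1}=0$. Then $F_1=\CHD_\cA$ and $0\le F_j\le\ell_j$.

First, Lemma~\ref{lem:part} gives $F_j-F_{j+1}\le\min\{\pi_j\ell_j,(1-\pi_j)r_j\}$. If $\pi_j\ge a_j$, the second term equals $q_jr_j$. Otherwise the first term is at most $a_j\ell_j=b_jr_j=q_jr_j$. Thus
\begin{align}
\label{eq:c1}
F_j-F_{j+1}\le q_jr_j.
\end{align}

Second, the cut $[j:n]$ of the subnetwork $[j:n]$ is at most $\pi_j\ell_j+(1-\pi_j)\ell_{j+1}$. Since $\pi_j\le p_j$, we get
\begin{align}
\label{eq:c2}
s_j:=p_j\ell_j+q_j\ell_{j+1}-F_j\ge0.
\end{align}

Third, the cut $[1:n]$ of the network $[1:n]$ is at most $\ell_3+p_2(\ell_2-\ell_3)+p_1(\ell_1-\ell_3)$. By the definition of $s_2$, this means that
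\begin{align}
\label{eq:c3}
F_1\le F_2+s_2+p_1(\ell_1-\ell_3).
\end{align}

\subsection{An induction from the weakest relay}
Let $U_j=\mathsf U_{[j:n]}$ and $U_{n+1}=0$. Since the states in the local schedule are independent, $U_j=\alpha_j\ell_j+\beta_jU_{j+1}$. We track the quantity
\begin{align*}
D_j:=\frac{\ell_j}{2}+F_j-2U_j.
\end{align*}
From $2\alpha_j=\frac12+a_j$ we obtain
\begin{align}
\label{eq:Drec}
D_j=F_j-a_j\ell_j-\beta_j\Big(\frac{\ell_{j+1}}2+F_{j+1}\Big)+\beta_jD_{j+1}.
\end{align}
Write $F_j=b_jF_j+a_jF_j$, and apply~\eqref{eq:c1} to the first term and~\eqref{eq:c2} to the second. Since $b_jq_jr_j+a_jp_j\ell_j=a_j\ell_j$ and $q_j\le b_j$, this gives
\begin{align*}
F_j\le a_j\ell_j+b_jF_{j+1}+a_jb_j\ell_{j+1}-a_js_j.
\end{align*}
We substitute this in~\eqref{eq:Drec} and use $b_j-\beta_j=\frac{\epsilon_j}{2}$ and $a_jb_j-\frac{\beta_j}{2}=-\frac{\epsilon_j}4-\epsilon_j^2$. The result is
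\begin{align}
D_j&\le\beta_jD_{j+1}+\frac{\epsilon_j}{2}\Big(F_{j+1}-\frac{\ell_{j+1}}2\Big)-\epsilon_j^2\ell_{j+1}-a_js_j\nonumber\\
&\le\beta_jD_{j+1}+\Big(\frac{|\epsilon_j|}4-\epsilon_j^2\Big)\ell_{j+1}-a_js_j,\label{eq:Dstep}
\end{align}
where the last step follows from $0\le F_{j+1}\le\ell_{j+1}$. Define
\begin{align*}
\omega(\epsilon):=\frac{1+|\epsilon|}{48}+\frac{|\epsilon|}4-\epsilon^2=\Big(\frac13-|\epsilon|\Big)\Big(\frac1{16}+|\epsilon|\Big),
\end{align*}
and note that $\omega(\epsilon)\le(19/96)^2<1/25$. If $D_{j+1}\le\ell_{j+1}/24$, then~\eqref{eq:Dstep} yields
\begin{align}
\label{eq:Dbound}
D_j\le\omega(\epsilon_j)\,\ell_{j+1}-a_js_j,
\end{align}
and hence $D_j\le\ell_j/24$. Since $D_{n+1}=0$, backward induction proves~\eqref{eq:Dbound} for all $j\in[1:n]$. We will use it for $j=2$.

\subsection{The strongest relay}
In the rest of the proof, the symbols $a,b,\epsilon,\alpha,\beta,p,q$ without an index refer to relay $1$. Let
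\begin{align*}
\tau&=p-a, & \Delta&=\ell_1-\ell_2,\\
u&=\ell_1-F_1, & v&=a\ell_1-(F_1-F_2).
\end{align*}
We have $\tau\ge0$ and $q+\tau=b$. From~\eqref{eq:c2} and~\eqref{eq:c1}, respectively,
\begin{align}
\label{eq:uv}
u\ge q\Delta\ge0,\qquad v\ge\tau r_1\ge0.
\end{align}
Moreover, $\Delta\le\ell_1-F_2\le u+qr_1$ by~\eqref{eq:c1}. Hence $\tau\Delta\le\tau u+qv\le b(u+v)$, and so
\begin{align}
\label{eq:Delta}
b\Delta=q\Delta+\tau\Delta\le u+b(u+v).
\end{align}

The quantity that we need to bound is
\begin{align*}
\sigma:=2U_1-\tfrac32F_1=\tfrac u2-D_1.
\end{align*}
In~\eqref{eq:Drec} with $j=1$ we substitute $F_1-a\ell_1=b\ell_1-u$ and $F_2=b\ell_1-u+v$. With the identity $\alpha b=(\beta-\epsilon^2)/2$ we get
\begin{align*}
\sigma+\beta D_2&=\big(\tfrac12+\alpha\big)u+\beta v-\alpha b\ell_1+\tfrac\beta2\ell_2\\
&=\big(\tfrac12+\alpha\big)u+\beta v-\alpha b\Delta+\tfrac{\epsilon^2}2\ell_2\\
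&\stackrel{\rm(a)}{\ge}\big(\tfrac12-\alpha b\big)u+(\beta-\alpha b)v+\tfrac{\epsilon^2}2\ell_2\\
&\stackrel{\rm(b)}{\ge}\tfrac\beta2v+\tfrac{\epsilon^2}2\ell_3,
\end{align*}
where (a) follows from~\eqref{eq:Delta}, and (b) from $\alpha b\le\frac\beta2\le\frac12$ and $\ell_2\ge\ell_3$. Dividing by $\beta\le\frac34$ and using~\eqref{eq:Dbound} gives
\begin{align}
\label{eq:sigma}
\frac\sigma\beta\ge\frac v2+a_2s_2+\Big(\frac23\epsilon^2-\omega(\epsilon_2)\Big)\ell_3.
\end{align}

\subsection{The two strongest relays together}
The constraint~\eqref{eq:c3} prevents $v$ and $s_2$ from being both small. It can be rewritten as $p\ell_3\le s_2+v+\tau\ell_1$. We multiply it by $a$ and use $a\le p$ together with $a\tau\ell_1=b\tau r_1\le bv$, which follows from~\eqref{eq:uv}. This gives
\begin{align*}
a^2\ell_3\le as_2+v.
\end{align*}
Therefore $\frac v2+a_2s_2\ge\min\{a^2/2,\,aa_2\}\,\ell_3$, and~\eqref{eq:sigma} becomes $\sigma\ge\beta\,\Gamma\ell_3$ with
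\begin{align*}
\Gamma:=\min\Big\{\frac{a^2}2,\,aa_2\Big\}+\frac23\epsilon^2-\omega(\epsilon_2).
\end{align*}
We show that $\Gamma\ge\frac1{64}$ by considering two cases.

\noindent$\bullet$ {\bf Case (i):} $a_2\le\frac18$. Then $\epsilon_2\ge\frac38$, and so $\Gamma\ge-\omega(\epsilon_2)\ge\frac1{24}\cdot\frac7{16}>\frac1{64}$.

\noindent$\bullet$ {\bf Case (ii):} $a_2>\frac18$. Minimizing over $a+\epsilon=\frac12$ gives
\begin{align*}
\frac{a^2}2+\frac23\epsilon^2\ge\frac1{14},\qquad\frac a8+\frac23\epsilon^2\ge\frac{29}{512}.
\end{align*}
Hence $\Gamma\ge\frac{29}{512}-\frac1{25}>\frac1{64}$.

Since $\beta\ge\frac14$, we conclude that $\sigma\ge\ell_3/256$. This is the claimed bound $U_1\ge\frac34F_1+\ell_3/512$.

\section{Proof of Corollary~\ref{cor:shannon}}
\label{app:shannon}
A subnetwork is itself a diamond network, so we take $\cK=\NF$ and write $\cA^c=\NF\backslash\cA$. The corollary follows by combining~\eqref{eq:main} with the two bounds below.

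\subsection{The upper bound $\Cbar_{\NF}\le\CHD_{\NF}+4\log(N+1)$}
We apply the cut-set bound with $(X_i,S_i)$ as the input of relay $i$~\cite{Kramer}. Fix a joint input distribution that meets the power constraints, and let $\lambda$ be the distribution of the states. For a cut $\cA$, let $Y'=\sum_{i\in\cA^c}S_ig_iX_i+Z_{N+1}$. With $\mathsf h$ denoting differential entropy,
\begin{align*}
&I(X_0,X_{\cA^c},S_{\cA^c};Y_\cA,Y_{N+1}|X_\cA,S_\cA)\\
&\quad\le\big[\mathsf h(Y_\cA|S_\cA)-\mathsf h(Z_\cA)\big]+\big[\mathsf h(Y')-\mathsf h(Z_{N+1})\big].
\end{align*}
We bound both brackets by using the maximum entropy property of the Gaussian distribution, the inequality $1+xy\le(1+x)(1+y)$ for $x,y\geq 0$, and Jensen's inequality. The first bracket is at most
\begin{align*}
&\E\log\Big(1+N\,\E\big[|X_0|^2\,\big|\,S_\cA\big]\max_{i\in\cA\cap\cR}|h_i|^2\Big)\\
&\quad\le\E_\lambda[\Phi(\cA\cap\cR)]+\log(1+N).
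\end{align*}
For the second, let $J$ be the first index in $\cA^c\cap\cT$ with the largest $|g_i|$, with $J=0$ and $g_0=0$ if this set is empty. Since $\mathsf h(Y')\le H(J)+\mathsf h(Y'|J)$, the Cauchy--Schwarz inequality bounds the second bracket by
\begin{align*}
&H(J)+\E\log\Big(1+|g_J|^2N\sum_{i=1}^N\E\big[|X_i|^2\,\big|\,J\big]\Big)\\
&\quad\le\log(N+1)+\E_\lambda[\Psi(\cA^c\cap\cT)]+\log(1+N^2).
\end{align*}
The three logarithmic terms add up to at most $4\log(N+1)$. Minimizing over $\cA$ and using $\Rl_{\NF}\le\CHD_{\NF}$ proves the bound.

\subsection{Achievability of $\Rl_{\NF}-\log(N+1)-\log e$}
By~\cite[Theorem 1]{NNC}, noisy network coding achieves every rate below
\begin{align*}
\min_{\cA\subseteq\NF}\Big\{&I(X_0,X_{\cA^c};\hat Y_\cA,Y_{N+1}|X_\cA,Q)\\
&-I(Y_{\cA^c};\hat Y_{\cA^c}|X_{[0:N]},\hat Y_\cA,Y_{N+1},Q)\Big\},
\end{align*}
where the inputs are independent given the time-sharing variable $Q$, and $\hat Y_i$ is generated from $(Y_i,X_i,Q)$. We let $Q=(S_1,\ldots,S_N)$ have distribution $\lambda$ and take independent $\mathcal{CN}(0,1)$ inputs. As in~\cite{CO}, we obtain $\hat Y_i$ by adding independent $\mathcal{CN}(0,N)$ noise to $Y_i$. The first term equals
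\begin{align*}
\E\log\Big(1+\sum_{i\in\cA\cap\cR}\frac{|h_i|^2}{N+1}\Big)+\E\log\Big(1+\sum_{i\in\cA^c\cap\cT}|g_i|^2\Big),
\end{align*}
which is at least the value of the cut $\cA$ minus $\log(N+1)$. The second term equals $|\cA^c|\log(1+1/N)\le\log e$.

\section{Proof of Theorem~\ref{thm:mimo}}
\label{app:mimo}

\subsection{The lower bound}
Let $\eta=\frac1{24\sqrt M}$ and $\mathsf G=M\log(N+1)$. We prove that, under the rule~\eqref{eq:ruleM}, every $\cA\subseteq\NF$ satisfies
\begin{align}
\label{eq:onesidedM}
\E[\Phi(\cA\cap\cR)]\ge\big(\tfrac12+\eta\big)\CHD_\cA-\tfrac{\mathsf G}2.
\end{align}
By symmetry the same bound holds for $\E[\Psi(\cA\cap\cT)]$. Adding the bounds for the two sides of a cut and applying Lemma~\ref{lem:part} then completes the proof.

We first split $\Phi$ into an additive part, supported on at most $M$ relays, and a remainder. Let $\mathbf H_\cB$ be the matrix with columns $\mathbf h_i$, $i\in\cB$. Expanding $\det(\mathbf I+\mathbf H_\cA^\dagger\mathbf H_\cA)$ in principal minors gives
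\begin{align*}
2^{\Phi(\cA)}=\sum_{\cB\subseteq\cA,\ |\cB|\le M}\det\big(\mathbf H_\cB^\dagger\mathbf H_\cB\big).
\end{align*}
The sum has at most $(N+1)^M$ terms, and the term of index $\cB$ is at most $2^{\Phi(\cB)}$. We can thus fix $\cB\subseteq\cA$ with $|\cB|\le M$ and $\Phi(\cA)\le\Phi(\cB)+\mathsf G$. For $i\in\cA$ let
\begin{align*}
\mu_i=\Phi(\{j\in\cB:j\le i\})-\Phi(\{j\in\cB:j<i\})\ge0.
\end{align*}
Then $\mu_i=0$ outside $\cB$, and $\mu:=\sum_i\mu_i=\Phi(\cB)$. In particular,
\begin{align}
\label{eq:ub1}
\CHD_\cA\le\Phi(\cA)\le\mu+\mathsf G.
\end{align}
Since $\Phi$ is non-decreasing and submodular, the remainder
\begin{align*}
w(\cX):=\Phi(\cX)-\sum_{i\in\cX}\mu_i,\qquad\cX\subseteq\cA,
\end{align*}
is non-negative and submodular. Let $W=w(\cX^\star)$ be its maximum. Finally, let $\cB'=\{i\in\cB:r_i\le\ell_i\}$ and $\mu'=\sum_{i\in\cB'}\mu_i$.

We next derive a second upper bound on $\CHD_\cA$. Let $\pi_i$ be the listening probabilities in an optimal schedule for $\cA$, and consider the cut $\{i\in\cA:\pi_i\mu_i\le(1-\pi_i)r_i\}$. Since $w\le W$ and $\Psi$ is subadditive,
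\begin{align*}
\CHD_\cA\le W+\sum_{i\in\cA}\min\{\pi_i\mu_i,(1-\pi_i)r_i\}.
\end{align*}
The $i$-th term is at most $\mu_i$. For $i\in\cB'$ we also have $r_i\le\ell_i\le\mu_i+W$. With $t=\frac1{2\sqrt M}\le\frac12$, and reading $0/0$ as $0$, the $i$-th term is then at most
\begin{align*}
\frac{\mu_ir_i}{\mu_i+r_i}\le(1-t)^2\mu_i+t^2r_i\le(1-t)\mu_i+t^2W.
\end{align*}
Since $|\cB'|\,t^2\le\frac14$, we obtain
\begin{align}
\label{eq:ub2}
\CHD_\cA\le\mu-t\mu'+\tfrac54W.
\end{align}
We add~\eqref{eq:ub1} with weight $\frac13+\eta\le\frac12$ to~\eqref{eq:ub2} with weight $\frac16$. As $t/6=2\eta$, this yields
\begin{align}
\label{eq:ub3}
\big(\tfrac12+\eta\big)\CHD_\cA\le\big(\tfrac12+\eta\big)\mu-2\eta\mu'+\tfrac5{24}W+\tfrac{\mathsf G}2.
\end{align}

It remains to bound the left-hand side of~\eqref{eq:onesidedM}. Let $\theta=\frac12-\eta\ge\frac{11}{24}$. We claim that
\begin{align}
\label{eq:sample}
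\E[w(\cA\cap\cR)]\ge\theta^2W.
\end{align}
This is a variant of an inequality in~\cite{FMV}, and we include its proof. For $\mathbf x\in[0,1]^\cA$, let $\tilde w(\mathbf x)\ge0$ be the mean of $w$ on a random set that contains each $i$ independently with probability $x_i$. By submodularity, all the second partial derivatives of $\tilde w$ are non-positive. Hence $\tilde w$ is concave on every segment whose endpoints are ordered coordinatewise.

Let $\mathbf x=(\alpha_i)_{i\in\cA}$, whose entries lie in $[\theta,1-\theta]$. Let $\mathbf x'$ agree with $\mathbf x$ on $\cX^\star$ and be zero elsewhere, and let $\mathbf 1_{\cX^\star}$ be the indicator vector of $\cX^\star$. We can write
\begin{align*}
\mathbf x=\theta\mathbf x'+(1-\theta)\mathbf y,\qquad
\mathbf x'=\theta\mathbf 1_{\cX^\star}+(1-\theta)\mathbf y',
\end{align*}
with $\mathbf y,\mathbf y'\in[0,1]^\cA$, $\mathbf y\ge\mathbf x'$ and $\mathbf y'\le\mathbf 1_{\cX^\star}$. Concavity and non-negativity give $\tilde w(\mathbf x)\ge\theta\tilde w(\mathbf x')\ge\theta^2W$, which is~\eqref{eq:sample}.

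The relays in $\cB\backslash\cB'$ have $\alpha_i=\frac12+\eta$, and those in $\cB'$ have $\alpha_i\ge\frac12-\eta$. Therefore
\begin{align*}
\E[\Phi(\cA\cap\cR)]&=\sum_{i\in\cB}\alpha_i\mu_i+\E[w(\cA\cap\cR)]\\
&\ge\big(\tfrac12+\eta\big)\mu-2\eta\mu'+\tfrac{121}{576}W.
\end{align*}
Since $\frac{121}{576}>\frac5{24}$, comparing with~\eqref{eq:ub3} proves~\eqref{eq:onesidedM}.

\subsection{The upper bound}
For $M\le2$ the upper bound in~\eqref{eq:gammaM} exceeds one and there is nothing to prove. For $M\ge3$ we use a network in which every relay belongs to two subnetworks that make opposite demands on it.

\noindent{\bf Example.}
Let $\delta=\sqrt{2/M}<1$, and let $\mathbf e_1,\ldots,\mathbf e_M$ be the standard basis of $\mathbb C^M$. We arrange $N=M^2$ relays in a square array, and give relay $(i,j)$ the gains
\begin{align*}
\mathbf h_{ij}=\sqrt P\,\mathbf e_i+P^{\delta/2}\mathbf e_j,\qquad
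\mathbf g_{ij}=\sqrt P\,\mathbf e_j+P^{\delta/2}\mathbf e_i.
\end{align*}
We let $P\to\infty$. The constants in the $O(\cdot)$ terms below depend only on $M$.

Consider row $i$. Its first-hop matrix is $P^{\delta/2}(\mathbf I+\kappa\,\mathbf e_i\mathbf 1^T)$, where $\kappa=P^{(1-\delta)/2}$ and $\mathbf 1$ is the all-one vector. The matrix in parentheses has inverse $\mathbf I-\frac\kappa{1+\kappa}\mathbf e_i\mathbf 1^T$, whose norm is at most $1+\sqrt M$. Hence any submatrix formed by some of the columns of the first-hop matrix has all its singular values at least $P^{\delta/2}/(1+\sqrt M)$. Such a submatrix is also a rank-one perturbation of a matrix of norm $P^{\delta/2}$. Its largest singular value is $O(\sqrt P)$, and the others are at most $P^{\delta/2}$.

The second-hop matrix of the row is $\sqrt P\,\mathbf I+P^{\delta/2}\mathbf e_i\mathbf 1^T$, whose singular values are at least $\sqrt P/2$ for large $P$. Thus every subset $\cX$ of the row satisfies
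\begin{align*}
\Phi(\cX)&\ge\delta|\cX|\log P-O(1),\\
\Phi(\cX)&\le(1+\delta|\cX|)\log P+O(1),\\
\Psi(\cX)&\ge|\cX|\log P-O(1).
\end{align*}
The same bounds hold in every column of the array, with $\Phi$ and $\Psi$ exchanged.

Let each relay of a row listen with probability $\frac1{1+\delta}$. In the lower bounds above it then contributes $\frac\delta{1+\delta}\log P$, on whichever side of the cut it lies. The same happens in a column if each relay transmits with probability $\frac1{1+\delta}$. Every row and every column $\cK$ therefore has
\begin{align*}
\CHD_\cK\ge\frac{M\delta}{1+\delta}\log P-O(1).
\end{align*}

Now fix any schedule of the whole network, with listening probabilities $\pi_{ij}$. Up to $O(1)$, the rate of row $i$ is at most $(1+\delta\sum_j\pi_{ij})\log P$, by the cut that contains the entire row. The rate of column $j$ is at most $(1+\delta\sum_i(1-\pi_{ij}))\log P$, by the empty cut. The average of these $2M$ bounds is $(1+\delta M/2)\log P$, so some row or column has rate at most this value plus $O(1)$. Letting $P\to\infty$ gives
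\begin{align*}
\gamma_M\le(1+\delta)\Big(\frac1{M\delta}+\frac12\Big)=\frac{(1+\delta)^2}{2},
\end{align*}
which is the upper bound in~\eqref{eq:gammaM}.

\end{document}
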